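# Measurable Compactness for Sample Compression of Separable Classes Is Independent of ZFC

Claude

*Autonomous unpublished manuscript*

## Abstract

The compactness theorem of Ben-David and Litman assembles sample compression schemes on finite subspaces into a scheme on the whole space. Kalajdzievski asked whether the assembled scheme can be taken measurable for a universally separable class of Borel sets, and obtained measurable hypotheses when the class is maximum.

We show that under the Continuum Hypothesis every universally separable class admits Borel hypotheses, with no increase in size or side information. For schemes with side information, this statement is independent of ZFC. Its version for a fixed probability measure holds exactly when $[0,1]$ is the union of a chain of null sets. We also show in ZFC that the version for jointly Borel schemes fails for a countable class of clopen sets.

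## Introduction

A sample compression scheme recovers the labels of a finite sample from a few of its points and a bounded amount of side information. Littlestone and Warmuth [LW] showed that such schemes learn, provided they are suitably measurable. Schemes are often built on finite domains and then extended by the compactness theorem of Ben-David and Litman [BL]; the recent constructions [C+] and [Ch] both proceed this way. The extension preserves the parameters of the schemes but gives no control of measurability.

Kalajdzievski [Ka] proved that a $d$-maximum, universally separable class of Borel sets has a scheme of size $d$ with universally measurable hypotheses. He introduced $n$-copy schemes, in which the side information takes $n$ values. He also asked whether compactness can always be achieved with measurable hypotheses, or with his joint measurability condition (M5), in particular for universally separable classes. The general schemes of Moran and Yehudayoff [MY] and of Cai et al. [C+] return majority votes of concepts, so their hypotheses are Borel. Their sizes are respectively exponential and near-quadratic in the VC dimension, so they do not say whether given parameters can be kept.

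We answer the questions about universally separable classes in the setting of copy schemes.

1. Under the Continuum Hypothesis (CH), compactness holds with Borel hypotheses for every universally separable class of Borel sets, every size and every number of copies (Theorem 2.2.1).
2. Compactness with $P$-measurable hypotheses, for a given probability measure $P$, is equivalent to the statement that $[0,1]$ is the union of a chain of null sets. One explicit countable class of clopen sets witnesses the equivalence (Theorem 4.3.1). Hence the statement in (1) is independent of ZFC.
3. Compactness with (M5) fails in ZFC. For all $k\ge1$ and $m>k+1$ there is a countable class of clopen sets that compresses to three points and $O(k\log m)$ bits, while a jointly Borel scheme with $k$ points needs $m-O(k\log m)$ bits (Theorem 5.2.1).

The positive results include ordinary unlabelled schemes, where $n=1$. The counterexamples use $n>1$, and we do not know whether this is necessary.

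Set theory has entered learning theory before, through classes that are not separable. Pestov [Pe] used Martin's Axiom to learn arbitrary VC classes of Borel sets, and a chain of null sets gives the consistent non-PAC learner of [CFR]. Independence results for other learning models appear in [B+] and [BMM]. Here the classes are countable and the concepts are clopen.

Chapter 1 gives the definitions and Chapter 2 the positive results. Chapter 3 constructs a system of constraints whose solutions can be measurable only if a chain of null sets covers $[0,1]$. Chapter 4 turns any such system into a concept class. Chapter 5 treats (M5). The appendix lists the standard theorems we use.

# Chapter 1. Compression Schemes and Null Sets

## 1.1 Copy Sample Compression Schemes

We write $[n]=\{1,\dots,n\}$, $\mathbb N=\{0,1,\dots\}$, and $[X]^{\le k}$ for the set of subsets of $X$ with at most $k$ elements. Also $\binom m{\le k}=\sum_{i\le k}\binom mi$.

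**Definition 1.1.1** ([Ka]). Let $\mathcal C$ be a class of subsets of $X$. An **$n$-copy scheme of size $k$** for $(X,\mathcal C)$ is a map $\mathcal H:[X]^{\le k}\times[n]\to2^X$ with the following property. For every finite $S\subseteq X$ and $C\in\mathcal C$ there is $(\sigma,c)$ with $\sigma\subseteq S$ and
$$\mathcal H(\sigma,c)\cap S=C\cap S.$$
We call $(\sigma,c)$ a **key** and $\mathcal H(\sigma,c)$ its **hypothesis**. When the condition above holds, the key **serves** $C$ on $S$.

The case $n=1$ is an unlabelled sample compression scheme. The case $n=2^b$ is an extended scheme with $b$ bits.

**Theorem 1.1.2** (Compactness, [BL], [Ka]). *If the restriction of $\mathcal C$ to every finite subset of $X$ has an $n$-copy scheme of size $k$, then so does $(X,\mathcal C)$.*

Indeed, each pair $(S,C)$ imposes a closed condition on the compact space of all maps $\mathcal H$, and finitely many conditions involve only finitely many points.

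**Definition 1.1.3.** Let $X$ be a standard Borel space. A scheme is **jointly Borel** if, for all $0\le i\le k$ and $c\in[n]$, the set
$$\{(x_1,\dots,x_i,x):x\in\mathcal H(\{x_1,\dots,x_i\},c)\}$$
is Borel. This says that the hypotheses are Borel and that condition (M5) of [Ka] holds.

**Definition 1.1.4.** A class is **universally separable** if it has a countable subclass such that every concept is the pointwise limit of a sequence from that subclass.

**Remark 1.1.5.** The subclass has the same traces on finite sets as the whole class, so the two have the same schemes.

## 1.2 Chains of Null Sets

For a Borel probability measure $P$, we write $P^*$ for outer measure. "$P$-measurable" refers to the completion of $P$.

**Definition 1.2.1.** **(NC)** is the statement that $[0,1]$ is the union of a family of Lebesgue null sets that is totally ordered by inclusion.

**Remark 1.2.2.** This statement is studied in [GHV]. It follows from CH, using countable sets. It fails if $\operatorname{non}(\mathcal N)<\operatorname{cov}(\mathcal N)$, as happens in the random real model [BJ]. In that case a covering chain would have cofinality at least $\operatorname{cov}(\mathcal N)$, so one of its members would contain a non-null set of size $\operatorname{non}(\mathcal N)$.

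**Lemma 1.2.3.** *Assume (NC) fails. If a chain $\mathcal A$ of sets covers a standard Borel probability space, then $\sup_{A\in\mathcal A}P^*(A)=1$.*

*Proof.* Let $\theta$ be the supremum. Choose $A_1\subseteq A_2\subseteq\cdots$ in $\mathcal A$ with $P^*(A_i)\to\theta$, and a Borel set $E\supseteq\bigcup A_i$ of measure $\theta$. A member $A$ of $\mathcal A$ either lies in some $A_i$ or contains all of them. In the second case $P^*(A\cap E)=\theta$. So in both cases $A\setminus E$ is null.

If $\theta<1$, the complement of $E$ has positive measure and is the union of a chain of null sets. In particular it has no atoms. The isomorphism theorem (A.1) then gives (NC). ∎

# Chapter 2. Measurable Compactness

## 2.1 Moving the Points

We obtain measurable hypotheses by replacing each point with a point of an elementary extension that lies in the same concepts.

Let $\mathcal C$ be countable and let $\mathcal H$ be an $n$-copy scheme of size $k$ for it. Regard $X$ as a structure in a countable language, with a predicate for each concept and for each relation in Definition 1.1.3. Let $X^*$ be an elementary extension. For a fixed concept and a fixed sample size, the defining property of a scheme is a first-order sentence. So the relations on $X^*$ define an $n$-copy scheme $\mathcal H^*$ of size $k$ for $\{C^*:C\in\mathcal C\}$.

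Let $\operatorname{Def}(X^*)$ be the Boolean algebra of subsets of $X^*$ definable with parameters.

**Lemma 2.1.1.** *Let $\mathfrak A$ be a $\sigma$-algebra on $X$. Suppose that:*

1. *$X$ is the union of an increasing transfinite sequence $(N_\alpha)$, and all subsets of each $N_\alpha$ belong to $\mathfrak A$;*
2. *for each $\alpha$, $X^*$ realizes all types over sets of at most $|N_\alpha|$ parameters;*
3. *there is a Boolean homomorphism $h:\operatorname{Def}(X^*)\to\mathfrak A$ with $h(C^*)=C$ for all $C\in\mathcal C$.*

*Then $(X,\mathcal C)$ has an $n$-copy scheme of size $k$ with hypotheses in $\mathfrak A$.*

*Proof.* Put $N_{<\alpha}=\bigcup_{\beta<\alpha}N_\beta$. We define $a:X\to X^*$ by recursion. For $x\in N_\alpha\setminus N_{<\alpha}$, the family
$$\{E:\ E\text{ is definable over }a[N_{<\alpha}]\text{ and }x\in h(E)\}$$
is a complete type, because $h$ is a homomorphism. Let $a(x)$ realize it. Then $a^{-1}(C^*)=C$ for every concept $C$.

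Set $\mathcal H'(\sigma,c)=a^{-1}(\mathcal H^*(a[\sigma],c))$. Given $S$ and $C$, some key $(\sigma^*,c)$ serves $C^*$ on $a[S]$. Choose $\sigma\in[S]^{\le k}$ with $a[\sigma]=\sigma^*$. Then $(\sigma,c)$ serves $C$ on $S$, so $\mathcal H'$ is a scheme.

Fix a key $(\sigma,c)$ and choose $\alpha$ with $\sigma\subseteq N_\alpha$. The set $E=\mathcal H^*(a[\sigma],c)$ is definable over $a[N_\alpha]$. For $x\notin N_\alpha$ we therefore have $a(x)\in E$ if and only if $x\in h(E)$. Thus $\mathcal H'(\sigma,c)$ differs from $h(E)$ by a subset of $N_\alpha$, and belongs to $\mathfrak A$. ∎

## 2.2 The Measurable Compactness Theorem

**Theorem 2.2.1.** *Let $\mathcal C$ be a universally separable class of Borel subsets of a standard Borel space $X$. Suppose every finite subspace has an $n$-copy scheme of size $k$.*

(a) *Under CH, $(X,\mathcal C)$ has an $n$-copy scheme of size $k$ with Borel hypotheses.*

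(b) *Under (NC), for each Borel probability measure $P$, it has an $n$-copy scheme of size $k$ with $P$-measurable hypotheses.*

*Proof.* By Remark 1.1.5 and Theorem 1.1.2, we may assume that $\mathcal C$ is countable and has a scheme $\mathcal H$. We check the conditions of Lemma 2.1.1. On the countable algebra generated by the sets $C^*$, the map $h_0(E)=E\cap X$ is a homomorphism into the Borel sets.

(a) Write $X$ as an increasing union of $\omega_1$ countable sets. Let $X^*$ be an ultrapower by a free ultrafilter on $\mathbb N$. It is $\aleph_1$-saturated, and $|\operatorname{Def}(X^*)|\le\aleph_1$.

Extend $h_0$ one generator at a time in $\omega_1$ steps, as in the construction of Borel liftings by von Neumann and Stone [NS]. If $h$ is defined on a countable subalgebra $\mathfrak B$ and $E$ is the next generator, put
$$h(E)=\bigcup\{h(B):B\in\mathfrak B,\ B\subseteq E\}.$$
This set is Borel, and the choice extends the homomorphism by (A.2). Take unions at limit stages.

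(b) By (NC) and (A.1), the complement of the countable set of atoms of $P$ is the union of a chain of null sets. Add all atoms to each member and pass to a well-ordered cofinal subchain. This gives the sets $N_\alpha$. Take $X^*$ sufficiently saturated.

The measure algebra of $P$ is complete. So by (A.2), the homomorphism induced by $h_0$ extends to a homomorphism from $\operatorname{Def}(X^*)$ into the measure algebra. Composing with a lifting (A.3) gives a homomorphism $h_1$ into the $P$-measurable sets. The set $N=\bigcup_{C\in\mathcal C}(h_1(C^*)\triangle C)$ is null, and
$$h(E)=(h_1(E)\setminus N)\cup(E\cap N)$$
is the required homomorphism. ∎

# Chapter 3. Open Systems of Constraints

## 3.1 A Solvable System

Compactness for constraint satisfaction problems is known to produce nonmeasurable sets; see [Ta]. Since we want a countable concept class, we need constraints that are imposed on open sets.

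**Definition 3.1.1.** An **open system** consists of:

- a finite nonempty set $D$ of **sorts**, with a copy $Y_s$ of the Cantor space for each $s\in D$, and $Y=\prod_sY_s$;
- finitely many **unknowns** $f:\prod_{s\in I_f}Y_s\to\{0,1\}$, where $I_f\subseteq D$, each with a distinguished sort $s_f\in I_f$;
- finitely many **clauses** $\kappa$, each consisting of an open set $O_\kappa\subseteq Y$ and a finite disjunction of literals of the form $f=0$ or $f=1$.

A **solution** is a choice of the unknowns that makes each clause $\kappa$ true at every point of $O_\kappa$. It is **separately measurable** if, whenever the other arguments are fixed, each $f$ is measurable in its argument of sort $s_f$ for the completed coin-tossing measure.

Any Boolean condition on the unknowns, imposed on an open set, can be written as finitely many clauses.

**Example 3.1.2.** The system $\Sigma$ has 63 sorts, in nine groups of seven. Group $g$ has variables
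$$r^1_g,r^2_g,r^3_g\in\mathbb F_2^{\mathbb N\times\mathbb N},\qquad x_g,x'_g,y_g,\beta_g\in\mathbb F_2^{\mathbb N}.$$
Write $u_g=(r^1_g,r^2_g,r^3_g,x_g,y_g,\beta_g)$ and $t_g=(x_g,x'_g)$.

Let $w$ be the matrix with $w(i,j)=1$ exactly when $i\le2j+1$. Let $(x\otimes y)(i,j)=x(i)y(j)$. For a tuple $u$, consider the equation
$$r^1+r^2+r^3=x\otimes y+\beta(0)\,w.\tag{1}$$
Let $\lambda(u)\in\{-1,0,1,\dots,\infty\}$ be the supremum of those $l\ge-1$ for which (1) holds at all entries $(i,j)$ with $i,j\le l$. Let $\mu(t)\in\{0,1,\dots,\infty\}$ be the supremum of those $l$ for which $x$ and $x'$ differ at most once on $\{0,\dots,l\}$. The conditions $\lambda\ge l$ and $\mu\ge l$ are clopen for finite $l$.

For each unordered pair of groups $a,g$, one unknown depending on $(u_a,u_g)$ chooses an orientation $u_a\to u_g$ or $u_g\to u_a$. Another, depending on $(t_a,t_g)$, orients that pair. Their distinguished sorts are arbitrary. For distinct $a,b,g$ there are also unknowns
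$$\eta_{ag}(u_a;y_g),\quad\xi_{abg}(u_a,t_b;x_g),\quad\xi'_{abg}(u_a,t_b;x'_g),\quad\zeta^\iota_{abg}(u_a,t_b;r^\iota_g)\quad(\iota=1,2,3),$$
where the distinguished argument follows the semicolon. Note that $\eta_{ag}$ does not depend on $t_b$.

For all distinct $a,b,g$ we impose the following constraints, omitting subscripts.

- **(S1)** Everywhere: neither $u_a,u_b,u_g$ nor $t_a,t_b,t_g$ is a cyclic triangle.
- **(S2)** Where $\lambda(u_a)\ge0$: if $u_a\to u_g$, then $\zeta^1+\zeta^2+\zeta^3=\xi\eta+\beta_g(0)$.
- **(S3)** Where some $i<\min(\lambda(u_a),\mu(t_b))$ has $x_g(i)\ne x'_g(i)$: if $t_b\to t_g$, then $\xi=\xi'$.

After splitting (S2) according to the value of $\beta_g(0)$, these are Boolean conditions on open sets.

**Lemma 3.1.3.** *$\Sigma$ has a solution.*

*Proof.* Fix $N$ and put $\lambda_N=\min(\lambda,N)$ and $\mu_N=\min(\mu,N)$. Let $u_a\to u_g$ when $(\lambda_N(u_a),a)$ precedes $(\lambda_N(u_g),g)$ lexicographically. Orient the $t$'s in the same way using $\mu_N$. This gives (S1).

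Put $j_*=\max(\lambda_N(u_a),0)$ and $i_*=\min(j_*,\mu_N(t_b))$. Define
$$\eta=y_g(j_*),\qquad\xi=x_g(i_*),\qquad\xi'=x'_g(i_*),\qquad\zeta^\iota=r^\iota_g(i_*,j_*).$$
Under the hypotheses of (S2) we have $i_*\le j_*\le\lambda(u_g)$. So (1) holds for $u_g$ at the entry $(i_*,j_*)$, where $w$ equals $1$. This gives (S2).

Under the hypotheses of (S3), and if $N>i$, we have $i<i_*\le\mu(t_g)$. Then $i$ is the only place up to $i_*$ where $x_g$ and $x'_g$ differ, so $\xi=\xi'$.

Thus each point of $Y$ satisfies all the constraints for all large $N$. The pointwise limit along a free ultrafilter is a solution. ∎

## 3.2 Separately Measurable Solutions

In the next two lemmas, $(\Omega_g,P_g)$ are standard Borel probability spaces. A **comparison** on them is an orientation of all pairs of points from different spaces, with no cyclic triangle. It need not be measurable. For $a\ne g$, write $a\Rightarrow g$ if
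$$\sup_{v\in\Omega_a}P_g^*\{u\in\Omega_g:v\to u\}=1.$$

**Lemma 3.2.1.** *Assume (NC) fails. For every comparison on three spaces, there are $a\ne g$ with $a\Rightarrow g$.*

*Proof.* We may assume that every point has an incoming arrow from each other space, since otherwise that point proves the claim.

For $v\in\Omega_2\cup\Omega_3$ let $A(v)=\{u\in\Omega_1:v\to u\}$. There are no cyclic triangles, so $v\to v'$ implies $A(v')\subseteq A(v)$. For $v\in\Omega_2$ put
$$B(v)=\bigcup\{A(v'):v'\in\Omega_3,\ v\to v'\}\subseteq A(v).$$

These sets form a chain. Indeed, if $B(v)\not\subseteq B(\tilde v)$, there is $v'\in\Omega_3$ with $v\to v'\to\tilde v$. Then $B(\tilde v)\subseteq A(\tilde v)\subseteq A(v')\subseteq B(v)$.

They also cover $\Omega_1$: given $u$, choose $v'\in\Omega_3$ with $v'\to u$, and then $v\in\Omega_2$ with $v\to v'$. Lemma 1.2.3 now gives $2\Rightarrow1$. ∎

**Lemma 3.2.2.** *Assume (NC) fails. Let $\Rightarrow$ and $\Rightarrow'$ come from comparisons on two families of nine spaces. Then there are distinct $a,b,g$ with $a\Rightarrow g$ and $b\Rightarrow'g$.*

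*Proof.* By Lemma 3.2.1, every three indices span an arc of each kind. So at least seven indices have an incoming $\Rightarrow'$ arc.

Among seven such indices, the pairs not joined by a $\Rightarrow$ arc form a triangle-free graph. By Mantel's theorem it has at most 12 edges, so there are at least $21-12=9$ arcs. Hence one of the seven indices, say $g$, has two incoming $\Rightarrow$ arcs. Choose $b\Rightarrow'g$, and then choose $a\Rightarrow g$ with $a\ne b$. ∎

The next proof uses the linearity test of [BLR], its Fourier analysis from [BCHKS], and the tensor product test of [ALMSS].

**Proposition 3.2.3.** *If $\Sigma$ has a separately measurable solution, then (NC) holds.*

*Proof.* Suppose there is such a solution and (NC) fails. Write $\delta_i$ for the $i$th unit vector.

Let $\Omega_g$ be the set of tuples $u_g$ satisfying (1), with $r^1,r^2,x,y,\beta$ independent and uniform. Then $r^3$ is uniform too. Let $\Omega'_g$ be the set of pairs $t_g=(x,x+\delta_i)$, where $x$ is uniform and $i$ is chosen independently with probability $2^{-i-1}$. We have $\lambda=\infty$ on $\Omega_g$ and $\mu=\infty$ on $\Omega'_g$.

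By (S1), the solution gives comparisons on both families. Take $a,b,g$ from Lemma 3.2.2, and put $\varepsilon=1/10$. We make three choices, in this order.

First choose $v\in\Omega_a$ such that $\{u\in\Omega_g:v\to u\}$ has outer measure greater than $1-\varepsilon$. Put $\eta=\eta_{ag}(v;\cdot)$.

Second, since $\eta$ is measurable and translation is continuous in $L^1$, choose $h\ge1$ such that
$$\Pr_y[\eta(y+\delta_j)\ne\eta(y)]<\varepsilon\qquad(j\ge h).\tag{2}$$

Third, choose $v'\in\Omega'_b$ such that $\{t\in\Omega'_g:v'\to t\}$ has outer measure greater than $1-\varepsilon4^{-h}$. Let $\xi,\xi',\zeta^\iota$ be the measurable functions obtained by fixing $u_a=v$ and $t_b=v'$.

The equation in (S2) defines a measurable subset of $\Omega_g$ that contains every $u$ with $v\to u$. Hence
$$\Pr_{\Omega_g}\big[\zeta^1(r^1)+\zeta^2(r^2)+\zeta^3(r^3)=\xi(x)\eta(y)+\beta(0)\big]>1-\varepsilon.\tag{3}$$
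In the same way, (S3) gives $\Pr_x[\xi(x)\ne\xi'(x+\delta_i)]<\varepsilon$ for every $i<2h$. Comparing both $\xi(x)$ and $\xi(x+\delta_0+\delta_i)$ with $\xi'(x+\delta_i)$, we get
$$\Pr_x[\xi(x+\delta_0+\delta_i)\ne\xi(x)]<2\varepsilon\qquad(i<2h).\tag{4}$$

The characters of $\mathbb F_2^{\mathbb N\times\mathbb N}$ are $r\mapsto(-1)^{\langle\chi,r\rangle}$, where $\chi$ is a finitely supported matrix. Let $c_\chi$ be the product of the Fourier coefficients at $\chi$ of the three functions $(-1)^{\zeta^\iota}$. By Parseval's identity and the Cauchy–Schwarz inequality, $\sum|c_\chi|\le1$. For every matrix $\rho$,
$$\mathbb E_{r^1,r^2}(-1)^{\zeta^1(r^1)+\zeta^2(r^2)+\zeta^3(r^1+r^2+\rho)}=\sum_\chi c_\chi(-1)^{\langle\chi,\rho\rangle}.$$
Put $\Delta_\chi(x,y)=\langle\chi,x\otimes y\rangle+\xi(x)\eta(y)$. Then (3) yields
$$1-2\varepsilon<\sum_\chi c_\chi\cdot\mathbb E_{x,y}(-1)^{\Delta_\chi(x,y)}\cdot\mathbb E_\beta(-1)^{\beta(0)(1+\langle\chi,w\rangle)}.$$
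So there is $\chi$ with $\langle\chi,w\rangle=1$ such that $\Delta_\chi$ is constant outside a set of measure less than $\varepsilon$.

Let $j\ge h$, and compare $\Delta_\chi(x,y)$ with $\Delta_\chi(x,y+\delta_j)$. By (2), the linear form $x\mapsto\langle\chi,x\otimes\delta_j\rangle$ is nonzero with probability less than $3\varepsilon$. A nonzero form would be nonzero with probability $1/2$. So column $j$ of $\chi$ is zero.

Let $i<2h$. By (4), the form $y\mapsto\langle\chi,(\delta_0+\delta_i)\otimes y\rangle$ is likewise nonzero with probability less than $4\varepsilon<1/2$. So row $i$ of $\chi$ equals row $0$. Therefore
$$\langle\chi,w\rangle=\sum_{j<h}\ \sum_{i\le2j+1}\chi(i,j)=\sum_{j<h}(2j+2)\chi(0,j)=0,$$
a contradiction. ∎

# Chapter 4. From Constraints to Concept Classes

## 4.1 The Class of an Open System

Fix an open system and put $k=2|D|+4$. We build a class in which auxiliary concepts use up almost every key. The few keys left over will be forced to encode a solution.

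**Tasks.** An *occurrence* $o$ is a literal together with a clause in which it appears. A *task* is a clause or an occurrence. For an occurrence, put $O_o=Y$.

Let $K$ be the disjoint union of $D$, a set $Z=\{z_1,\dots,z_k\}$, a two-element set $P_\alpha$ for each task $\alpha$, a point $q_o$ for each occurrence, and a point $q_f$ for each unknown.

To each task $\alpha$ we attach sets $e_\alpha\subseteq B_\alpha\subseteq K$. For a clause $\kappa$,
$$e_\kappa=P_\kappa\cup\{q_o:o\text{ is in }\kappa\},\qquad B_\kappa=D\cup Z\cup e_\kappa.$$
For an occurrence $o$ of the unknown $f$,
$$e_o=\begin{cases}P_o\cup\{s_f\}&\text{if the literal is }f=1,\\P_o&\text{if the literal is }f=0,\end{cases}\qquad B_o=D\cup Z\cup P_o\cup\{q_o,q_f\}.$$

**Reserved sets.** Complete each set below to size $k$ by adding an initial segment of $z_1,z_2,\dots$. We call the results *reserved*.

- $\tau_f$ comes from $(I_f\setminus\{s_f\})\cup\{q_f\}$, for each unknown $f$.
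- $\tau_o$ comes from $I_f\cup\{q_o\}$, for each occurrence $o$ of $f$.
- $\tau_{\alpha,v}$ comes from $P_\alpha\cup\{v\}$, for each task $\alpha$ and each $v\in K\setminus B_\alpha$.

These sets are distinct, and all contain $z_1,z_2,z_3$. The reserved subsets of $B_\kappa$ are the $\tau_o$ with $o$ in $\kappa$. The reserved subsets of $B_o$ are $\tau_o$ and $\tau_f$.

**Parameters.** Let
$$L=\{e_\alpha\triangle W:\ \alpha\text{ is a task, and }W\text{ is a nonempty subset of }D\text{ or a singleton of }B_\alpha\}.$$
Let $n$ be a power of two that is at least $|L|+k2^{|K|}$ and at least $4^{|D|}$ times the number of tasks.

Take a finite set $M$ disjoint from $K$, with $|M|\ge k+n2^{k+1}$, containing pairwise disjoint sets $M_A$ of size $k+2$ for all $A\in[K]^{\le k}$. Let $\Gamma$ consist of $\emptyset$ and $n-2$ singletons of $M$. Put $V=K\cup M$.

A *pattern* is a subset of $V$. A key $(\sigma,c)\in[V]^{\le k}\times[n]$ is *ordinary* if $\sigma$ is not reserved.

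**Assigning patterns to keys.** We define families $F_A$ for $A\in[K]^{\le k}$, and give a different ordinary key to each pattern in $L$ and in these families.

1. Each member of $L$ receives a key with $\sigma=\emptyset$.
2. For reserved $\tau$, the family $F_\tau$ consists of the patterns $(M_\tau\triangle\gamma)\cup\{v\}$ with $\gamma\in\Gamma$ and $v\in\tau$. Such a pattern receives a key with $\sigma=\gamma$.
3. For $A$ not reserved, $F_A$ contains the patterns $M_A\triangle R$ with $R\in[A\cup M]^{\le k}$. Such a pattern receives a key with $\sigma=R$.

So far each set $\sigma$ has been used at most $|L|+k2^{|K|}\le n$ times, so there are enough keys.

4. For each unused ordinary key $(\sigma,c)$, put $A=\sigma\cap K$, which is not reserved. Choose $R$ with $\sigma\subseteq R\subseteq A\cup M$ and $|R|=k+1$, using different sets for different keys. Add $M_A\triangle R$ to $F_A$ and give it this key.

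The choice in step 4 is possible by Hall's theorem. Each key has at least $|M|-k$ admissible sets, and each set is admissible for at most $n2^{k+1}$ keys.

The number of ordinary keys is now exactly
$$|L|+\sum_A|F_A|.\tag{5}$$

For reserved $\tau$, call the $n-1$ patterns $M_\tau\triangle\gamma$ $(\gamma\in\Gamma)$ the *centres* of $\tau$. Give them the keys $(\tau,1),\dots,(\tau,n-1)$. Only the keys $(\tau,n)$ remain unassigned.

**Definition 4.1.1.** Let $X$ be the disjoint union of the spaces $Y_s$ and the finite set $V\setminus D$. Let $\pi:X\to V$ send $Y_s$ to $s$ and fix the other points. The *lift* of a pattern $e$ is $\pi^{-1}(e)$.

The class $\mathcal C$ consists of the lifts of all assigned patterns, including the centres, together with the sets
$$C_{\alpha,U}=\pi^{-1}(e_\alpha)\ \triangle\ \bigcup_{s\in D}(Y_s\setminus U_s).$$
Here $\alpha$ is a task, and $U=\prod_sU_s\subseteq O_\alpha$ is a product of cylinders, each determined by a finite initial segment.

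Thus $X$ is compact and metrizable, and $\mathcal C$ is a countable class of clopen sets. A subset of $X$ is a *transversal* if $\pi$ is injective on it.

## 4.2 Schemes and Solutions

**Lemma 4.2.1.** *If the system has a solution, then $(X,\mathcal C)$ has an $n$-copy scheme of size $k$.*

*Proof.* For a transversal $\sigma$, let $\mathcal H(\sigma,c)$ be the lift of the pattern assigned to $(\pi[\sigma],c)$, if there is one. The remaining transversal keys $(\sigma,n)$ receive the following hypotheses.

- If $\pi[\sigma]=\tau_{\alpha,v}$, take the lift of $e_\alpha$.
- If $\pi[\sigma]=\tau_o$ with $o$ in $\kappa$, then $\sigma$ contains all arguments of the literal $o$. Take the lift of $e_\kappa$ if the literal is true there, and the lift of $e_o$ otherwise.
- If $\pi[\sigma]=\tau_f$, then $\sigma$ contains all arguments of $f$ except the distinguished one. Take the set of $x\in Y_{s_f}$ for which $f$ equals $1$, together with all $P_o$ for occurrences $o$ of $f$.

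Let $S\subseteq X$ be finite and put $T=\pi[S]$.

*Assigned patterns.* It suffices to find an assigned pattern that has the same trace on $T$ and whose key lies in $T$.

- A member of $L$ uses its own key.
- In step 2, replace $\gamma$ by $\gamma\cap T$.
- In step 3, replace $R$ by $R\cap T$.
- In step 4, use the pattern's own key if it lies in $T$. Otherwise $|R\cap T|\le k$, and step 3 applies.
- A centre of $\tau$ uses its own key if $\tau\subseteq T$. Otherwise it agrees on $T$ with a member of $F_\tau$.

*The concept $C_{\alpha,U}$ when $S$ is a transversal.* If $S$ meets some $Y_s\setminus U_s$, the concept agrees on $S$ with the lift of a member of $L$. Otherwise it agrees on $S$ with the lift of $e_\alpha$. If there is $v\in B_\alpha\setminus T$, use $e_\alpha\triangle\{v\}\in L$. If $T\cap K$ properly contains $B_\alpha$, use some $\tau_{\alpha,v}$.

There remains the case $T\cap K=B_\alpha$. If $\alpha$ is a clause, $S$ determines a point of $U\subseteq O_\alpha$. Some literal $o$ of the clause is true there, and we use $\tau_o$. If $\alpha$ is an occurrence $o$ of $f$, we use $\tau_o$ when the literal is false and $\tau_f$ when it is true.

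*The concept $C_{\alpha,U}$ when $S$ is not a transversal.* Let $\sigma$ contain two points from each $Y_s$ that meets $S$ at least twice. Then $|\sigma|\le k$ and $\sigma$ is not a transversal, so its $n$ keys are still available.

Suppose $S\cap Y_s$ has points both inside and outside $U_s$. Then we choose the two points as follows: take $x$ inside, and take $x'$ outside with the longest possible common initial segment with $x$. The largest cylinder containing $x$ but not $x'$ has the same trace on $S$ as $U_s$. In every other sort, $U_s$ has the same trace on $S$ as $Y_s$ or as $\emptyset$.

So given $\sigma$, a correct hypothesis is specified by $\alpha$ and one of four options for each sort. We let $c$ record this information. ∎

**Lemma 4.2.2.** *Every $n$-copy scheme of size $k$ for $(X,\mathcal C)$ yields a solution of the system. If each hypothesis meets each $Y_s$ in a measurable set, the solution is separately measurable.*

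*Proof.* Fix $y\in Y$, and identify $V$ with the transversal $\{y_s:s\in D\}\cup(V\setminus D)$. We consider keys in $V$ and restrict their hypotheses to $V$.

*Step 1: counting.* Say that a key *belongs to* $L$ if its hypothesis misses $M$. Say that it *belongs to* $F_A$ if the trace of its hypothesis on $M$ differs from $M_A$ in at most $k+1$ points. The sets $M_A$ are disjoint and have size $k+2$, so a key belongs to at most one family. A key that serves a member of a family on a sample containing $M$ belongs to that family.

If $A$ is not reserved, the members of $F_A$ have distinct traces on $A\cup M$, and this sample contains no reserved set. So at least $|F_A|$ ordinary keys belong to $F_A$.

Let $F$ be $L$ or some $F_\tau$ with $\tau$ reserved, and let $i\in\{1,2,3\}$. The members of $F$ have distinct traces on $V\setminus\{z_i\}$. For $L$, this uses the fact that $e_\alpha\triangle W$ meets $P_\alpha$ and no other $P_{\alpha'}$. This sample also contains no reserved set. So at least $|F|$ ordinary keys belong to $F$.

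By (5), all these bounds are equalities. Consequently, for such $F$ and $i$:

$(*)$ On $V\setminus\{z_i\}$, the hypotheses of the ordinary keys belonging to $F$ list the traces of $F$ without repetition.

*Step 2: what ordinary keys cannot serve.* Let $(e,B,F)$ be $(e_\alpha,B_\alpha,L)$ for a task $\alpha$, or $(e,\tau,F_\tau)$ for a centre $e$ of $\tau$. In both cases $e$ misses $Z$, and each member of $F$ contains at most one point of $Z$. Moreover, $e\cup\{z_1\}$ is the only member of $F$ that agrees with $e$ on $(B\cup M)\setminus\{z_1\}$.

We claim that no ordinary key has a hypothesis $H$ agreeing with $e$ on $B\cup M$. Such a key would belong to $F$. By $(*)$ for $i=1$, $H$ would agree with $e$ on all of $V\setminus\{z_1\}$.

By $(*)$ for $i=2$, some ordinary key belonging to $F$ has hypothesis $e\cup\{z_1\}$ or $e\cup\{z_1,z_2\}$. This is a different key, since $z_1\notin H$. The first possibility gives a repetition in $(*)$ for $i=1$. The second contradicts $(*)$ for $i=3$. The claim follows.

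*Step 3: defining the unknowns.* By Step 2, the $n-1$ centres of a reserved set $\tau$ are served on $\tau\cup M$ by $n-1$ different keys $(\tau,c)$. Their hypotheses meet $M$. So at most one key $(\tau,c)$ has a hypothesis that misses $M$.

Since $y$ was arbitrary, this holds for every transversal $\sigma\subseteq X$ with $\pi[\sigma]$ reserved. Let $G(\sigma)\subseteq X$ be the hypothesis of that key, or $\emptyset$ if there is none.

For an unknown $f$, values of its non-distinguished arguments determine a transversal $\sigma$ with $\pi[\sigma]=\tau_f$. Define $f$, as a function of its distinguished argument, to be the indicator of $G(\sigma)\cap Y_{s_f}$. The assertion about measurability is then immediate.

*Step 4: the clauses hold.* Let $y\in O_\kappa$, and choose a product of cylinders $U$ with $y\in U\subseteq O_\kappa$. The trace of $C_{\kappa,U}$ on $V$ is $e_\kappa$. By Step 2, the key serving it on $B_\kappa\cup M$ is not ordinary. So its hypothesis is $G(\tau_o)$ for some $o$ in $\kappa$, and in particular $q_o\in G(\tau_o)$.

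Let $f$ be the unknown of $o$. The concept $C_{o,Y}$ has trace $e_o$. For the same reason, it agrees on $B_o\cup M$ with $G(\tau_o)$ or with $G(\tau_f)$. The first is impossible, because $q_o\notin e_o$. Hence $G(\tau_f)$ agrees with $e_o$ at $s_f$. This says that the literal $o$ is true at $y$. ∎

## 4.3 Independence

Let $(X_\Sigma,\mathcal C_\Sigma)$ and $n_\Sigma$ be obtained by applying Section 4.1 to the system $\Sigma$. Here $k=2\cdot63+4=130$. Let $P_\Sigma$ be the average of the coin-tossing measures on the 63 spaces $Y_s$. By Lemmas 3.1.3 and 4.2.1, this countable class of clopen sets has an $n_\Sigma$-copy scheme of size 130.

**Theorem 4.3.1.** *The following are equivalent.*

1. *$[0,1]$ is the union of a chain of Lebesgue null sets.*
2. *For every standard Borel probability space $(X,P)$, every universally separable class $\mathcal C$ of Borel sets and all $k,n$: if every finite subspace has an $n$-copy scheme of size $k$, then $(X,\mathcal C)$ has one with $P$-measurable hypotheses.*
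3. *$(X_\Sigma,\mathcal C_\Sigma)$ has an $n_\Sigma$-copy scheme of size 130 with $P_\Sigma$-measurable hypotheses.*

*Proof.* Theorem 2.2.1(b) shows that (1) implies (2). Since schemes restrict to finite subspaces, (2) implies (3). If (3) holds, Lemma 4.2.2 gives a separately measurable solution of $\Sigma$, and Proposition 3.2.3 gives (1). ∎

**Corollary 4.3.2.** *If ZFC is consistent, the following statement is independent of ZFC: every universally separable class of Borel subsets of a standard Borel space that has an $n$-copy scheme of size $k$ has one with Borel hypotheses. The same is true with universally measurable hypotheses, and for the single class $\mathcal C_\Sigma$ with $k=130$ and $n=n_\Sigma$.*

*Proof.* All these statements hold under CH, by Theorem 2.2.1(a). All of them fail in the random real model, by Theorem 4.3.1 and Remark 1.2.2. ∎

# Chapter 5. Jointly Borel Schemes

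## 5.1 A Class Built from Trees of Hyperedges

The construction in this chapter uses a dense sequence of words, as does the graph $G_0$ of Kechris, Solecki and Todorčević [KST].

Fix $k\ge1$ and $m>k+1$. Let $\mathcal I$ be the set of $(k+1)$-element subsets of $[m]$, and put $\Lambda=\mathcal I\cup\{0\}$. Choose words $a_j\in\mathcal I^j$ and sets $p_j\subseteq[m]$, for $j\in\mathbb N$, with the following property. For every finite word $a$ over $\mathcal I$ and every $p\subseteq[m]$, there is $j$ such that $a_j$ extends $a$ and $p_j=p$.

We define finite hypergraphs with vertex sets $V_j$ and edges $e(a)$ for $a\in\Lambda^j$. Each vertex has a *name* in $[m]$, and each edge has one vertex of each name. Start with $V_0=[m]$ and a single edge.

To form $V_{j+1}$, take one copy of $V_j$ for each letter of $\Lambda$. For $I\in\mathcal I$, identify those vertices of $e(a_j)$ in copy $I$ whose names lie in $I$ with the corresponding vertices in copy $0$. For a letter $b$, let $e(ab)$ be the edge $e(a)$ in copy $b$. The natural map $V_{j+1}\to V_j$ preserves names and sends $e(ab)$ onto $e(a)$.

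**Lemma 5.1.1.** *The edges at level $j$ are the nodes of a tree $T_j$ in which the edges containing any given vertex form a subtree. Distinct edges share at most $k+1$ vertices.*

*Proof.* Form $T_{j+1}$ from copies of $T_j$ by joining $e(a_j0)$ to each $e(a_jI)$. By induction, the subtree property holds and adjacent edges share exactly $k+1$ vertices. The intersection of any two edges lies in every edge on the path between them. ∎

**Definition 5.1.2.** Let $X_{k,m}$ be the inverse limit of the sets $V_j$. Write $x_j\in V_j$ for the coordinates of a point $x$; they all have the same name. Let $\mathcal C_{k,m}$ consist of the clopen sets
$$C_j=\{x:\ x_{j+1}\in e(a_j0)\text{ and the name of }x\text{ lies in }p_j\},\qquad j\in\mathbb N.$$

## 5.2 Failure of Compactness for (M5)

**Theorem 5.2.1.** *The class $\mathcal C_{k,m}$ has a $54\binom m{\le k+1}$-copy scheme of size 3. Every jointly Borel $n$-copy scheme of size $k$ for it satisfies*
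$$n\ge2^m\Big/\binom m{\le k}.$$

*Proof.* For the first assertion, Theorem 1.1.2 lets us restrict to the concepts $C_j$ with $j<N$, for a fixed $N$. Root each tree $T_l$. For a vertex $v\in V_l$, let $\operatorname{top}(v)$ be the edge containing $v$ that is nearest the root.

Let $S$ be finite and put $Q=C_j\cap S$. If $Q$ is empty, use the empty hypothesis, attached to $\sigma=\emptyset$. Otherwise let $l\le N$ be the largest level at which the image $Q_l$ of $Q$ lies in an edge. Then $l\ge j+1$.

Suppose $l<N$. Pairwise intersecting subtrees of a finite tree have a common node. So there are $x,x'\in Q$ whose images at level $l+1$ lie in no common edge. These two points determine $l$, as the last level at which their images share an edge.

The edges $\operatorname{top}(v)$, $v\in Q_l$, all lie on the path from the root to an edge containing $Q_l$. The deepest of them, $e$, contains $Q_l$. It equals $\operatorname{top}(x''_l)$ for some $x''\in Q$. Thus $l$ and $e$ are determined by a set of at most three sample points, their roles (at most 27 options), and whether $l=N$.

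If $|Q_l|\le k+1$, record the set of names in $Q_l$. This determines the set $\{x:x_l\in Q_l\}$, which contains $Q$ and is contained in $C_j$. So it is a correct hypothesis.

If $|Q_l|>k+1$, record the empty set instead. The image of $e$ at level $j+1$ then shares more than $k+1$ vertices with $e(a_j0)$, so the two edges are equal. Hence the position of the first $0$ in the word indexing $e$ determines $j$, and we return $C_j$. This proves the first assertion.

Now let $\mathcal H$ be a jointly Borel $n$-copy scheme of size $k$ with $n\binom m{\le k}<2^m$. Each $a\in\Lambda^{\mathbb N}$ determines points $x^1(a),\dots,x^m(a)$: the $j$th coordinate of $x^s(a)$ is the vertex named $s$ in $e(a|_j)$. Define a finite table $\Phi(a)$ by
$$\Phi(a)(J,c,s)=1\iff x^s(a)\in\mathcal H(\{x^i(a):i\in J\},c),$$
where $J\subseteq[m]$ has at most $k$ elements, $c\in[n]$ and $s\in[m]$.

The map $\Phi$ is Borel and takes finitely many values. So it equals some table $\Phi_0$ on a comeagre subset of a cylinder of $\mathcal I^{\mathbb N}$. By the assumed inequality, some $p\subseteq[m]$ differs from all the sets $\{s:\Phi_0(J,c,s)=1\}$.

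Choose $j$ such that $a_j$ extends the word defining the cylinder and $p_j=p$. A finite intersection of comeagre sets is nonempty. So there is $t\in\mathcal I^{\mathbb N}$ with $\Phi(a_jIt)=\Phi_0$ for every $I\in\mathcal I$.

By construction, $x^s(a_j0t)=x^s(a_jIt)$ whenever $s\in I$. Each entry of the table involves at most $k+1$ names, so $\Phi(a_j0t)=\Phi_0$ as well. But $C_j$ contains exactly those points $x^s(a_j0t)$ with $s\in p$. So no key serves $C_j$ on these $m$ points, a contradiction. ∎

**Example 5.2.2.** For $k=3$ and $m=40$ we have $54\binom{40}{\le4}\binom{40}{\le3}<2^{40}$. So $\mathcal C_{3,40}$ has a copy scheme of size 3, but no jointly Borel scheme with the same size and number of copies.

## Open Questions

Both counterexamples use side information. Does Theorem 4.3.1 remain true when statement (2) is restricted to $n=1$? By Theorem 2.2.1(a), ZFC cannot prove that a universally separable counterexample exists. Compactness for (M5) with $n=1$ is also not decided here for universally separable classes.

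The class $\mathcal C_\Sigma$ relies on an exact count of keys. Does ZFC prove a measurable compactness theorem for universally separable classes if the total size $k+\log_2n$ may grow by a constant factor?

## Appendix A. Standard Results

**A.1** (Isomorphism theorem; [Ke, 17.41]). An atomless Borel probability measure on a standard Borel space is Borel isomorphic to Lebesgue measure on $[0,1]$.

**A.2** (Extension of homomorphisms; [Si]). Let $h$ be a Boolean homomorphism defined on a subalgebra $\mathfrak B$, and let $E$ be a further element. Suppose $h(B)\le E'\le h(B')$ whenever $B\le E\le B'$ with $B,B'\in\mathfrak B$. Then $h$ extends to the algebra generated by $\mathfrak B$ and $E$, with $h(E)=E'$. If the target algebra is complete, $h$ extends to the whole algebra.

**A.3** (Lifting theorem; [Fr, §341]). For a complete probability space, the quotient map from the measurable sets onto the measure algebra has a right inverse that is a Boolean homomorphism.

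**A.4** (Saturation; [CK]). Every structure has elementary extensions of any prescribed degree of saturation. In a countable language, an ultrapower by a free ultrafilter on $\mathbb N$ is $\aleph_1$-saturated.
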